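# Sharp Size Bounds for Universal Approximation in Dropout Neural Networks with General Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a ReLU dropout network must be in order to approximate an $s$-Hölder function on $[0,1]^d$ with uniform error $\epsilon$. Every edge is multiplied by an independent filter of mean one. The filter law may be any sub-Gaussian distribution, so both dropconnect and Gaussian dropout are covered. Each network that we construct works for a whole class of filter laws at once, and also when the filters are replaced by their expectations.

For approximation in probability, size $\epsilon^{-\max\{2,\,2/s,\,d/(2s)\}}$ suffices, up to logarithms. This exponent is optimal for Gaussian filters, and for every nondegenerate filter law if $s\ge1$. For dropconnect with retention probability $p\le 1/2$ and failure probability $\delta$, the optimal size has exact order $p^{-2}\epsilon^{-2}\log(1/\delta)$ when $s\ge1$ and $d<4s$.

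For approximation in $L^q$, the same exponent is attained with nonnegative filters. With Gaussian filters the optimal exponent is instead $\max\{2,\,2/s,\,d/s\}$. The main ingredient of the constructions is a form of bit extraction that stores information in the orders of magnitude of the weights and therefore survives multiplicative noise.

## 1 Introduction

### 1.1 The cost of universal approximation under dropout

Dropout replaces a neural network $\Psi(\cdot,w)$ by a random network $\Psi(\cdot,w\odot f)$, in which the weights $w$ are multiplied elementwise by random filters $f$. Manita et al. (2022) proved that such networks remain universal approximators. Their main theorem gives one network that is close to a target function in probability, in $L^q$, and after *expectation-replacement*, that is, when $f$ is replaced by $\mathbb Ef$.

They name two limitations that concern us here. Their theorems are for $\{0,1\}$-valued filters, which excludes Gaussian dropout (Srivastava et al., 2014; Kingma et al., 2015), and their networks are very large. Yao (2026) addressed the second point for Bernoulli filters and ReLU activation. That work leaves open the logarithmic factors, the dependence on the retention probability, and the rate at unrestricted depth.

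How large does a dropout network have to be, and does the answer depend on the filter law? We answer both questions for ReLU networks with independent filters.

### 1.2 Approximation by random neural networks of a given size

Let $\|\cdot\|$ be the supremum norm on $[0,1]^d$, and let $\mathcal H^s$ be the unit ball of Hölder smoothness $s>0$. The *size* of a network is its number of edges plus its number of non-input nodes. The filters are independent, with a common law $\mu$ from the class

$$\mathcal M_K:=\Bigl\{\mu:\ \int t\,d\mu(t)=1,\quad \int e^{t^2/K^2}\,d\mu(t)\le2\Bigr\},\qquad K\ge2 .$$

Let $N_\mu(\epsilon,\delta)$ be the least $N$ such that every $\zeta\in\mathcal H^s$ has a ReLU network of size at most $N$ with

$$\mathbb P\bigl[\|\Psi(\cdot,w\odot f)-\zeta\|>\epsilon\bigr]\le\delta. \tag{1}$$

For $q\in[1,\infty)$, define $N^q_\mu(\epsilon)$ in the same way, with (1) replaced by

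$$\mathbb E\bigl[\|\Psi(\cdot,w\odot f)-\zeta\|^q\bigr]^{1/q}\le\epsilon. \tag{2}$$

The unit mass at $1$ belongs to $\mathcal M_K$. A network that satisfies (1) with $\delta<1$, or (2), for *all* $\mu\in\mathcal M_K$ therefore also satisfies

$$\|\Psi(\cdot,w\odot\mathbb Ef)-\zeta\|\le\epsilon. \tag{3}$$

Throughout, we write $\kappa:=\max\{2,\,2/s\}$.

### 1.3 Main results 1: Approximation in probability

**Theorem 1.** *There is a constant $C=C(d,s,K)$ with the following property. For every $\zeta\in\mathcal H^s$ and $\epsilon,\delta\in(0,1/2]$ there is a layered ReLU network of size at most*

$$C\,\epsilon^{-\kappa}\log\frac1\delta\;+\;C\,\epsilon^{-d/(2s)}\log\frac1\epsilon\,\log\frac1{\epsilon\delta}$$

*that satisfies (1) for every $\mu\in\mathcal M_K$. In particular, it satisfies (3).*

The first term pays for reading the input and writing the output through noisy edges. Up to logarithms, the second term is the optimal size without any dropout (Yarotsky and Zhevnerchuk, 2020). Both terms are needed.

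**Theorem 2.** *Let $\mu\in\mathcal M_K$ have positive variance. There is a constant $c=c(d,s,\mu)>0$ such that for all $\epsilon,\delta\in(0,c]$,*

$$N_\mu(\epsilon,\delta)\ge c\,\epsilon^{-2}\log\frac1\delta+c\,\epsilon^{-d/(2s)}.$$

*If $\mu$ is Gaussian, then $\epsilon^{-2}$ can be replaced by $\epsilon^{-\kappa}$.*

The exponent in Theorem 1 is thus optimal for Gaussian filters in all cases. It is optimal for every law of positive variance if $s\ge1$ or $d\ge4$. If $d<4\max\{s,1\}$, and either $s\ge1$ or $\mu$ is Gaussian, the two bounds agree up to a constant factor.

For dropconnect we also find the dependence on the retention probability $p$. Let $\mu_p$ be the law of a filter that equals $1/p$ with probability $p$ and $0$ otherwise.

**Theorem 3.** *Let $s\ge1$ and $d<4s$. There are $c,C>0$, depending only on $d$ and $s$, such that for all $p\in(0,1/2]$ and $\epsilon,\delta\in(0,c]$,*

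$$\frac{c}{p^2\epsilon^2}\log\frac1\delta\;\le\;N_{\mu_p}(\epsilon,\delta)\;\le\;\frac{C}{p^2\epsilon^2}\log\frac1\delta .$$

### 1.4 Main results 2: Approximation in $L^q$

Approximation in $L^q$ also constrains the network on the rare event that it fails. The sign of the filters now matters.

**Theorem 4.** *Let $q\in[1,\infty)$. There is a constant $C=C(d,s,K,q)$ such that (i) and (ii) hold for every $\zeta\in\mathcal H^s$ and $\epsilon\in(0,1/2]$.*

*(i) Some layered ReLU network of size at most $C(\epsilon^{-\kappa}+\epsilon^{-d/(2s)})\log^2(1/\epsilon)$ satisfies (2) for every $\mu\in\mathcal M_K$ supported in $[0,\infty)$.*

*(ii) Some layered ReLU network of size at most $C(\epsilon^{-\kappa}+\epsilon^{-d/s})\log^4(1/\epsilon)$ satisfies (2) for every $\mu\in\mathcal M_K$.*

*Both networks satisfy (3). Conversely:*

*(iii) If $\mu$ is Gaussian with positive variance, there is $c=c(d,s,\mu)>0$ such that for all $\epsilon\in(0,c]$,*

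$$N^q_\mu(\epsilon)\ge c\,\epsilon^{-\kappa}+c\,\frac{\epsilon^{-d/s}}{\log(1/\epsilon)} .$$

Multiples of functions in $\mathcal H^s$ are dense in $C([0,1]^d)$. Theorem 4 therefore contains the universal approximation result of Manita et al. for ReLU dropconnect networks, and extends it to all sub-Gaussian filters. Proposition 10 gives the qualitative extension for general activation functions.

### 1.5 Approximation in probability *vs.* approximation in $L^q$

The table lists the exponent $a$ for which the optimal size is $\epsilon^{-a+o(1)}$, at a small fixed $\delta$. The first row is due to Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020). The other rows follow from Theorems 1, 2 and 4 and Markov's inequality.

| Filters | In probability | In $L^q$ |
|---|---|---|
| none | $d/(2s)$ | $d/(2s)$ |
| nonnegative and nondegenerate, with $s\ge1$ | $\max\{2,\,d/(2s)\}$ | $\max\{2,\,d/(2s)\}$ |
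| Gaussian | $\max\{2,\,2/s,\,d/(2s)\}$ | $\max\{2,\,2/s,\,d/s\}$ |

For Gaussian filters the two notions have different exponents exactly when $d>2\max\{s,1\}$. Lipschitz functions of six variables, for example, need size about $\epsilon^{-3}$ in probability and about $\epsilon^{-6}$ in $L^q$.

The reason is that Gaussian noise erases all but the leading digits of a weight. A weight can then hold much information only in its order of magnitude. Gaussian filters also take both signs, so with small probability the network amplifies a signal by all of its large weights. Approximation in probability can ignore this event, whereas approximation in $L^q$ cannot.

### 1.6 Related literature

Foong et al. (2020) proved a universal approximation result for ReLU networks with node-dropout. Manita et al. (2022) treated general activation functions, dependent filters and expectation-replacement. From them we take the replacement of an edge by many independent copies, and the pairing of copies of opposite sign.

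The closest work is Yao (2026), which considers dropconnect and integer $s$. It constructs networks of constant depth and size $p^{-9}\epsilon^{-\max\{2,d/s\}}\log(1/\delta)$, up to powers of $\log(1/\epsilon)$, and shows that this exponent is optimal at constant or logarithmic depth. At unrestricted depth its lower bounds have order $p^{-1}\epsilon^{-d/(2s)}$ and $(1-p)p^{-1}\epsilon^{-2}\log(1/\delta)$. Theorem 1 closes the gap in the exponent, and Theorem 3 improves both bounds to the exact order in its range. The first assertion of Theorem 2 extends Yao's lower bounds, at a fixed law, to general filters. The idea of computing small contributions with lower precision also appears in that paper.

The deterministic exponent $d/(2s)$ rests on the bit extraction technique of Bartlett et al. (1998). The constructions of Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020) need polynomially many significant digits in each weight that stores information, so they cannot be protected from Gaussian noise by averaging at polynomial cost. We follow their plan of storing Taylor coefficients in few weights, but use a different encoding. Taking a median over several grids goes back to Lu et al. (2021) and Siegel (2023). Our input stage is modeled on pipelined analog-to-digital converters.

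Reliable computation through redundancy originates with von Neumann (1956). Kosmella et al. (2023) bound the number of copies needed in optical networks with Gaussian noise. Fathollah Pour and Ashtiani (2022) use total variation covers to show that additive noise limits the capacity of sigmoid networks, and Lemma 12 is in the same spirit.

### 1.7 Structure of this paper

Section 2 fixes the model. Section 3 describes the construction, and Section 4 gives the lemmas behind the lower bounds. Sections 5 and 6 contain a discussion and a conclusion. The proofs are in Appendices A and B.

## 2 Specification of dropout neural networks

### 2.1 Neural networks

Let $\rho(t):=\max\{t,0\}$. A *network* is a directed acyclic graph without parallel edges, with $d$ input nodes and one output node $o$. Each edge $u\to v$ has a nonzero weight $w_{uv}$, and each non-input node has a bias $b_v$. Weights and biases together are called *parameters*.

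The input nodes take the values $x_1,\dots,x_d$. A hidden node takes the value

$$z_v=\rho\Bigl(b_v+\sum_{u\to v}w_{uv}z_u\Bigr),$$

and the output is given by the same formula without $\rho$. For $x\in[0,1]^d$, every node other than the output is nonnegative.

A network is *layered* if its edges only join consecutive layers. All networks that we construct are layered. The lower bounds hold for arbitrary graphs, which may depend on the target.

### 2.2 Filters

In $\Psi(\cdot,w\odot f)$, every weight $w_e$ is replaced by $w_ef_e$, where the $f_e$ are independent with law $\mu$. This includes the edges that leave the inputs and those that enter the output. One realization of $f$ is used for all $x$. Biases are not filtered, as in the dropconnect model of Manita et al. and Yao.

Any law with nonzero mean can be normalized to mean one by rescaling the weights. After normalization, every bounded or Gaussian law belongs to some $\mathcal M_K$.

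### 2.3 Target functions

Let $r:=\lceil s\rceil-1$. The set $\mathcal H^s$ consists of all $\zeta\in C^r([0,1]^d)$ such that $|\partial^\alpha\zeta|\le1$ for $|\alpha|\le r$, and

$$|\partial^\alpha\zeta(x)-\partial^\alpha\zeta(y)|\le|x-y|_\infty^{\,s-r}\qquad\text{for }|\alpha|=r .$$

Such functions satisfy $|\zeta(x)-\zeta(y)|\le d\,|x-y|_\infty^{\min\{s,1\}}$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\zeta$, $\epsilon$ or $\delta$.

## 3 Construction of small dropout networks

### Global variables

In this section and in Appendix A we fix $\epsilon\in(0,1/2]$ and the following quantities.

- The resolutions are $m:=\lceil\log_2(1/\epsilon)/\min\{s,1\}\rceil$ and $m_0:=\lceil\log_2(1/\epsilon)/s\rceil\le m$. Thus $4^m\le4\epsilon^{-\kappa}$ and $2^{dm_0}\le2^d\epsilon^{-d/s}$.
- We set $J:=2d+1$, $\theta:=1/(2J)$ and $\lambda:=\theta/112$.
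- The tolerances are $\eta_k:=\lambda2^{k/2-m}$ for $k=0,\dots,m$.

Unless stated otherwise, constants here depend only on $d$ and $s$.

### 3.1 Heuristic description of the construction

About $\eta^{-2}$ noisy edges can imitate one edge with relative error $\eta$. We therefore look for a deterministic network in which very few edges need to be accurate.

Our network converts $x$ to binary digits, looks up Taylor coefficients in a table, evaluates the Taylor polynomial with a Boolean circuit, and converts the result back to a real number. Only the two conversions and a final median need accurate edges, and the accuracy required drops geometrically from one digit to the next. All other edges, including those that store the table, may be wrong by 50%.

### 3.2 Templates and bundles

**Definition 5.** A *template* is a layered network in which every edge is either *fine*, with a rank $k\in\{0,\dots,m\}$, or *coarse*. The *tolerance* $\eta_e$ of an edge is $\eta_k$ in the first case and $1/2$ in the second. A vector $\gamma=(\gamma_e)$ of *gains*, which multiply the weights, is *admissible* if $|\gamma_e-1|\le\eta_e$ for every edge. A *block* is a part of a template whose inputs and outputs are hidden nodes.

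Consider an edge $u\to v$ of weight $w$. To replace it by an *$n$-bundle*, we insert $2n$ hidden nodes without bias between $u$ and $v$. Half of them have incoming weight $1$ and outgoing weight $w/n$. The other half have incoming weight $-1$ and outgoing weight $-w/n$. Replacing every edge of a template by a bundle gives a layered network of twice the depth.

**Lemma 6.** *Replace each edge $e$ of a template $\Phi$ by an $n_e$-bundle, and apply filters with law $\mu\in\mathcal M_K$. On $[0,1]^d$, the resulting random function equals $\Phi(\cdot,w\odot\gamma)$, where the gains $\gamma_e$ are independent random variables that do not depend on $x$. They satisfy*

$$\mathbb P[|\gamma_e-1|>\eta]\le2\exp(-n_e\eta^2/A),\qquad0<\eta\le1, \tag{4}$$

*with $A\geq1$ depending only on $K$. For $\mu=\mu_p$ one may take $A=3p^{-2}$. Moreover, $\|\gamma_e\|_{L^{2q}}$ is bounded in terms of $K$ and $q$ alone, and $\gamma_e\ge0$ if the filters are nonnegative.*

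### 3.3 Logic gates and reading the input

A node carries a *signal* if its value lies in $\{0\}\cup[1,\infty)$. The value $0$ represents the bit $0$, and the other values represent the bit $1$. With coarse edges, define

$$\mathrm{OR}(z_1,\dots,z_k):=\rho\Bigl(2\sum_iz_i\Bigr),\qquad\mathrm{NOR}(z_1,\dots,z_k):=\rho\Bigl(1-2\sum_iz_i\Bigr).$$

Admissible gains are at least $1/2$, so these gates map signals to the correct signals. In that case a NOR gate returns exactly $0$ or $1$. For arbitrary nonnegative inputs and gains, it returns a value in $[0,1]$.

An OR gate with one input *delays* a signal by one layer. A Boolean circuit with at most $G$ inputs and at most $G$ gates of fan-in two is therefore computed by a coarse block of depth $O(G)$ and size $O(G^2)$: evaluate one gate at a time and delay all other signals.

The first signals are obtained from the input as follows.

**Lemma 7.** *There is a block of size at most $Cm^2$ and depth at most $Cm$, with parameters bounded by $C2^m$ and at most six fine edges of each rank, that has the following property. Let $t\in[0,1)$ satisfy $\operatorname{dist}(2^mt,\mathbb Z)\ge\theta$, and let the input $y_0\ge0$ satisfy $|y_0-t|\le\eta_0$. Then for all admissible gains, the outputs are signals for the first $m$ binary digits of $t$.*

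### 3.4 Storing a table in orders of magnitude

The next lemma replaces classical bit extraction. A row of the table is read as an integer $\Omega$ and stored in a single weight $R^\Omega$. If $R$ is large, the accumulated gains change $\log_R$ of this weight by less than $1/2$, so $\Omega$ can still be decoded.

**Lemma 8.** *Let $\nu,\nu'\ge0$ and $B\ge1$. Every map $\mathsf T:\{0,1\}^{\nu'}\times\{0,1\}^{\nu}\to\{0,1\}^B$ is computed on signals, for all admissible gains, by a block with only coarse edges. The block has depth at most $C2^\nu$ and size at most*

$$C(\nu+\nu'+B)(2^{\nu'}+2^{\nu}).$$

*If $\nu=0$, its parameters are bounded by an absolute constant.*

### 3.5 Key approximation result

**Proposition 9.** *Let $\zeta\in\mathcal H^s$ and $\nu\in\{0,\dots,dm_0\}$. There is a template $\Phi$ with at most $C$ fine edges of each rank, depth at most $C(2^\nu+m^2)$, and size*

$$S\le C\bigl(m2^{dm_0-\nu}+m2^\nu+m^4\bigr),$$

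*that has the following properties.*

*(a) For all admissible gains, $\|\Phi(\cdot,w\odot\gamma)-\zeta\|\le C\epsilon$.*

*(b) Suppose that the gains are independent random variables with $\|\gamma_e\|_{L^{2q}}\le\Gamma$. Then $\mathbb E[\|\Phi(\cdot,w\odot\gamma)\|^{2q}]^{1/(2q)}$ is at most $C'$ if the gains are nonnegative, and at most $2^{C'm^3}$ if $\nu=0$. Here $C'=C'(d,s,\Gamma)$.*

The choice $\nu=\lfloor dm_0/2\rfloor$ gives size $O(\epsilon^{-d/(2s)}\log(1/\epsilon))$. The optimal deterministic exponent is thus attained by a network in which all but $O(\log(1/\epsilon))$ weights may be changed adversarially by 50%. The upper bounds of Section 1 follow by combining Proposition 9 with Lemma 6; see Appendix A.5.

### 3.6 Other activation functions

**Proposition 10.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and use it in place of $\rho$.*

*(a) If $\sigma-\rho$ is bounded, as for softplus, GELU, SiLU and ELU, then Theorem 1 and Theorem 4(i), (ii) remain true.*

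*(b) Suppose that $\sigma$ is not a polynomial and grows at most polynomially. For every $\zeta\in C([0,1]^d)$, $\epsilon>0$, $q$ and $K$, some network with two hidden layers satisfies (2) for every $\mu\in\mathcal M_K$, and hence satisfies (3).*

Part (b) does not need the conditions on the value and one-sided derivatives at zero that Manita et al. impose on their additional first layer.

## 4 Lower bounds on the size

### 4.1 Fluctuations at the output

Whatever the hidden nodes compute, the output is a sum of independently filtered terms. Such a sum cannot concentrate near a nonzero value unless it has many terms.

**Lemma 11.** *Let $f_1,f_2,\dots$ be independent with a law $\mu\in\mathcal M_K$ of positive variance. There are $c_0\in(0,1)$ and $C_0>0$, depending only on $\mu$, such that for all $\epsilon\in(0,c_0]$, $n\geq0$ and $a\in\mathbb R^n$,*

$$\mathbb P\Bigl[\Bigl|\sum_{i=1}^na_if_i-1\Bigr|>2\epsilon\Bigr]\ge c_0\exp(-C_0n\epsilon^2).$$

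### 4.2 The capacity of networks with Gaussian filters

In this subsection $\mu=\mathcal N(1,\tau^2)$ with $\tau>0$, and constants depend only on $d$ and $\tau$. The first lemma bounds the information that a network can hold in terms of the range of its parameters.

**Lemma 12.** *Let $N,M\ge3$ and $x^1,\dots,x^P\in[0,1]^d$. Call $\omega\in\{-1,1\}^P$ stored if some network of size at most $N$, with parameters in $[-M,M]$, satisfies*

$$\mathbb P\bigl[\omega_i\Psi(x^i,w\odot f)\ge1/M\text{ for all }i\bigr]\ge0.8 .$$

*At most $\exp(CN\log(N\log M))$ vectors are stored.*

The second lemma shows that a bound on the first moment effectively limits this range. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 13.** *Let $\Psi$ have size at most $N$, and suppose that $\mathbb E|\Psi(\mathbf 1,w\odot f)|\le2$. Then there is a network on a subgraph, with parameters bounded by $e^{CN^2}$, that under the same filters coincides with $\Psi(\cdot,w\odot f)$ on $[0,1]^d$ with probability at least $0.9$.*

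Appendix B proves these lemmas and deduces the lower bounds of Section 1.

## 5 Discussion

The three exponents in Theorem 1 have separate origins. Writing the output with error $\epsilon$ costs $\epsilon^{-2}$. Reading the input through Gaussian edges, at the resolution $\epsilon^{1/s}$ that a rough target requires, costs $\epsilon^{-2/s}$. Storing the target costs $\epsilon^{-d/(2s)}$. These costs add, so for $d\ge4\max\{s,1\}$ dropout does not change the exponent of approximation in probability.

The table in Theorem 1 uses weights that are doubly exponential in a power of $1/\epsilon$. For Gaussian filters, such a range is needed to reach any exponent below $d/s$. Indeed, suppose that (1) holds with $\delta\le0.2$ for every target, with size at most $N$ and parameters bounded by $M\ge1/\epsilon$. Applying Lemma 12 to the functions (8) below gives $N\log(N\log M)\ge c\epsilon^{-d/s}$.

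### 5.1 Limitations of our results

When $d\ge4\max\{s,1\}$, and in all of Theorem 4, logarithmic factors separate the upper and lower bounds. For $s<1$ and $d\le3$, we do not determine the optimal exponent for a non-Gaussian law that is known in advance. Nor do we classify the $L^q$ exponents of all laws that take both signs.

We assume independent filters, so node-dropout, which Manita et al. include, is not covered. Our quantitative constructions are deep, whereas Yao's have constant depth. The results concern existence and say nothing about training.

## 6 Conclusion

A single ReLU network can approximate a given function under every filter law in $\mathcal M_K$ and under expectation-replacement. We determined the optimal exponent of its size, in probability and in $L^q$, and the exact order in probability for sufficiently smooth targets. Gaussian filters attain the worst-case exponent for both notions of approximation, and in high dimension these two exponents differ by a factor of two.

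## References

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

A. Foong, D. Burt, Y. Li, and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *Advances in Neural Information Processing Systems*, 33, 2020.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

D. P. Kingma, T. Salimans, and M. Welling. Variational dropout and the local reparameterization trick. *Advances in Neural Information Processing Systems*, 28, 2015.

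G. Kosmella, R. Stabile, and J. Sanders. Noise-resilient designs for optical neural networks. arXiv:2308.06182, 2023.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, and A. Senen-Cerda. Universal approximation in dropout neural networks. *Journal of Machine Learning Research*, 23(19), 2022. arXiv:2012.10351.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109, 1990.

J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research*, 24, 2023.

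N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *Journal of Machine Learning Research*, 15, 2014.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *Conference on Learning Theory*, 2018.

D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *Advances in Neural Information Processing Systems*, 33, 2020.

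## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 6

The source of an edge has a value $z\ge0$, so $\rho(\pm fz)=\rho(\pm f)z$. An $n$-bundle therefore delivers $w\gamma z$ to its target, where

$$\gamma=\frac1n\sum_{i=1}^nX_i,\qquad X_i=g_i\,\rho(f_i)-g_i'\,\rho(-f_i'),$$

and $f_i,f_i',g_i,g_i'$ are the filters of the bundle. Different bundles use different filters, and

$$\mathbb EX_i=\mathbb E[\rho(f_i)-\rho(-f_i)]=\mathbb Ef_i=1.$$

Since $2|X_i|\le f_i^2+g_i^2+f_i'^2+g_i'^2$, Jensen's inequality gives

$$\mathbb Ee^{|X_i|/(2K^2)}\le\bigl(\mathbb Ee^{f_i^2/(4K^2)}\bigr)^4\le2 .$$

Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Corollary 2.8.3) bounds the probability in (4) by $2\exp(-cn\min\{\eta^2/K^4,\eta/K^2\})$. This gives (4).

For $\mu=\mu_p$, the variable $p^2X_i$ is Bernoulli with mean $p^2$, and the multiplicative Chernoff bound gives (4) with $A=3p^{-2}$. Minkowski's inequality gives $\|\gamma\|_{L^{2q}}\le2\|f_1\|_{L^{2q}}^2$. For nonnegative filters, $X_i=g_if_i\ge0$. ∎

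### A.2 Proof of Lemma 7

Put $\Lambda:=2^{m+2}/\theta$. Stage $k=1,\dots,m$ consists of three layers:

$$\begin{aligned}
u&=\rho(\tfrac12-y_{k-1}), & y'&=\rho(y_{k-1});\\
v_k&=\rho(1-\Lambda u), & y''&=\rho(y');\\
y_k&=\rho(2y''-v_k).
\end{aligned}$$

Its six edges have rank $k$. The nodes $v_k$ are delayed to the last layer by coarse edges. The bounds on size, depth and parameters are immediate.

Let $\beta_k$ be the $k$th binary digit of $t$. Put $t_0:=t$ and $t_k:=2t_{k-1}-\beta_k\in[0,1)$. For $k\le m$, the number $2^{m-k+1}(t_{k-1}-\frac12)$ differs from $2^mt$ by an integer. Hence

$$|t_{k-1}-\tfrac12|\ge\theta2^{k-1-m}. \tag{5}$$

We show by induction that, for admissible gains, $v_k=\beta_k$ and

$$e_k:=|y_k-t_k|\le2^k\Bigl(\eta_0+21\sum_{i=1}^k2^{-i}\eta_i\Bigr)\le52\lambda2^{k-m}. \tag{6}$$

The last inequality holds because $1+21\sum_{i\ge1}2^{-i/2}<52$. For $k=0$, (6) is the assumption on $y_0$.

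Suppose that (6) holds for $k-1$. Then $y_{k-1}\le2$. If $\gamma$ is the gain on the edge into $u$, then

$$|\gamma y_{k-1}-t_{k-1}|\le e_{k-1}+2\eta_k\le56\lambda2^{k-1-m}=\tfrac12\theta2^{k-1-m}.$$

If $\beta_k=1$, this and (5) give $u=0$, so $v_k=1$. If $\beta_k=0$, they give $u\ge\theta2^{-m-1}=2/\Lambda$, so $v_k=0$. In both cases

$$y_k=\rho(2\gamma_1\gamma_2\gamma_3\,y_{k-1}-\gamma_4\beta_k)$$

for four gains within $\eta_k$ of $1$. We have $|\gamma_1\gamma_2\gamma_3-1|\le5\eta_k$ and $t_k=\rho(2t_{k-1}-\beta_k)$. Since $\rho$ is $1$-Lipschitz, $e_k\le2e_{k-1}+21\eta_k$, which proves (6). ∎

### A.3 Proof of Lemma 8

Call the two arguments of $\mathsf T$ the row $\xi$ and the column $j$. Identify $j$ with an integer in $\{0,\dots,\ell-1\}$, where $\ell:=2^\nu$. Set

$$Q:=8^\ell,\qquad R:=2Q^2,\qquad H:=2QR^{2^\ell}.$$

We first treat one output bit. Write $\Omega(\xi,i):=\sum_{k=0}^{i}\mathsf T(\xi,k)2^k$.

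*Selecting the row.* One layer produces all input bits and their negations. In the next layer, a NOR gate with $\nu'$ inputs computes the indicator $\chi_\xi\in\{0,1\}$ of each possible row. The third layer computes

$$y=\rho\Bigl(\sum_\xi R^{\Omega(\xi,\ell-1)}\chi_\xi\Bigr).$$

From now on, $\xi$ denotes the actual row.

*Decoding the row.* For $i=\ell-1,\dots,0$, stage $i$ consists of three layers:

$$\begin{aligned}
u_i&=\rho(2QR^{-2^i}y-1), & y_1&=\rho(y);\\
y_2&=\rho(y_1-Hu_i), & y_3&=\rho(R^{-2^i}y_1);\\
y_{\rm new}&=\rho(y_2+y_3).
\end{aligned}$$

The node $y_{\rm new}$ is the input $y$ of the next stage. We claim that, for admissible gains, $u_i$ is a signal for $\mathsf T(\xi,i)$ and the input of stage $i$ is

$$y=gR^{\Omega(\xi,i)}\quad\text{with}\quad\tfrac12\,8^{-(\ell-1-i)}\le g\le2\cdot8^{\ell-1-i}. \tag{7}$$

Equation (7) holds for $i=\ell-1$, because exactly one indicator is nonzero. Suppose that it holds for $i$. Then $g\in[4/Q,Q/4]$, so the product of $g$ with at most two gains lies in $[1/Q,Q]$. There are two cases.

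- If $\mathsf T(\xi,i)=1$, then $\Omega(\xi,i)\ge2^i$, so $u_i\ge2Q/Q-1=1$. The positive contribution to $y_2$ is at most $QR^{2^\ell}=H/2$, and the negative one has magnitude at least $H/2$. Hence $y_2=0$, and $y_{\rm new}$ is $gR^{\Omega(\xi,i)-2^i}$ times three gains.
- If $\mathsf T(\xi,i)=0$, then $\Omega(\xi,i)\le2^i-1$. The argument of $\rho$ in $u_i$ is at most $2Q^2/R-1=0$, so $u_i=0$. Hence $y_{\rm new}=(\pi_1+\pi_2R^{-2^i})y$, where $\pi_1$ and $\pi_2$ are products of three gains.

A product of three gains lies in $[1/8,27/8]$. In both cases, therefore, $y_{\rm new}=g'R^{\Omega(\xi,i-1)}$ with $g'/g\in[1/8,8]$. This proves the claim.

*Selecting the column.* Delay the bits of $j$ and their negations through all stages. In the first layer of stage $i$, an OR gate computes the bit $[j\ne i]$. In the second layer, delay this bit and negate $u_i$. In the third layer, a NOR gate of these two signals gives $\mathsf T(\xi,i)\wedge[j=i]$. A chain of OR gates accumulates these bits over the stages and ends with $\mathsf T(\xi,j)$.

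*Size.* For $B$ output bits, the indicators $\chi_\xi$ and the bits $[j\ne i]$ are shared, and the rest is repeated $B$ times. Selecting the row has size $O((\nu+\nu'+B)2^{\nu'})$. Each of the $\ell$ stages has size $O(\nu+B)$. If $\nu=0$, then $Q$, $R$ and $H$ are absolute constants and $\Omega\le1$. ∎

### A.4 Proof of Proposition 9

The template consists of $J$ parallel branches of equal depth, followed by a median.

*Step 1: reading.* In branch $j\in\{0,\dots,J-1\}$, the first layer computes

$$t_{ij}:=\frac{x_i}2+\frac jJ\,2^{-m}\in[0,1),\qquad i=1,\dots,d,$$

using edges of rank $0$. Under admissible gains the error is at most $\eta_0$. Each of these nodes feeds a block from Lemma 7.

Call branch $j$ *good* for $x$ if $\operatorname{dist}(2^mt_{ij},\mathbb Z)\ge\theta$ for all $i$. For fixed $i$, the numbers $2^mt_{ij}$ are spaced $1/J=2\theta$ apart modulo $1$, so this condition fails for at most one $j$. For every $x$, at least $d+1$ of the $2d+1$ branches are therefore good.

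In a good branch we obtain the digits $\beta_{i1},\dots,\beta_{im}$ of each $t_{ij}$. Put

$$\hat x_i:=2\sum_{k\le m}\beta_{ik}2^{-k},\qquad\xi_i:=2\sum_{k\le m_0}\beta_{ik}2^{-k}.$$

The number $\hat x_i/2$ is a multiple of $2^{-m}$ smaller than $\frac12+2^{-m}$, so $0\le\xi_i\le\hat x_i\le1$. Also $|\hat x-x|_\infty\le2^{1-m}$ and $|\hat x-\xi|_\infty\le2^{1-m_0}$.

*Step 2: looking up.* For $|\alpha|\le r$, let $a_\alpha(\xi)$ be $\partial^\alpha\zeta(\xi)/\alpha!$ rounded to a multiple of $2^{-m}$. These numbers have $B\le Cm$ bits in total, and they are determined by the $dm_0$ bits of $\xi$. Assign arbitrary values to addresses outside the cube. Compute this table by Lemma 8 with $\nu'=dm_0-\nu$, while delaying the $dm$ digits of $\hat x$.

*Step 3: evaluating.* Let $Y$ be the number $\sum_{|\alpha|\le r}a_\alpha(\xi)(\hat x-\xi)^\alpha$, clipped to $[-1,1]$. By Taylor's theorem and the continuity estimate in Section 2.3,

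$$|Y-\zeta(x)|\le C\bigl(2^{-m}+2^{-sm_0}+2^{-m\min\{s,1\}}\bigr)\le C\epsilon .$$

Computing $Y$ takes a bounded number of additions, multiplications and comparisons of numbers with $O(m)$ bits. A Boolean circuit with $O(m^2)$ gates therefore produces the first $m$ binary digits $c_1,\dots,c_m$ of $(Y+2)/4$. Implement this circuit as in Section 3.3. Append two negations, so that each $c_k$ is the value of a NOR gate.

*Step 4: writing.* Branch $j$ ends with the node $y_j=\rho(\sum_{k=1}^m2^{-k}c_k)$, whose $k$th edge has rank $k$. In a good branch every $c_k$ is exactly the intended digit. Since $\sum_k2^{-k}\eta_k\le3\lambda2^{-m}\le\epsilon$, we obtain $|4y_j-2-\zeta(x)|\le C\epsilon$. In every branch, good or not, $c_k\in[0,1]$, so $y_j\in[0,3/2]$.

*Step 5: the median.* The median of $2d+1$ numbers is the largest of the minima over subsets of size $d+1$. For $a,b\ge0$,

$$\max\{a,b\}=\rho\bigl(\rho(a-b)+\rho(b)\bigr),\qquad\min\{a,b\}=\rho\bigl(\rho(a)-\rho(a-b)\bigr).$$

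A layered network depending only on $d$ thus computes $4\operatorname{med}(y_0,\dots,y_{J-1})-2$. Give all of its edges rank $0$. On bounded inputs its output is Lipschitz in the admissible gains, so these change it by at most $C\eta_0\le C\epsilon$.

A majority of the branches is good, so the median lies between the smallest and the largest value of a good branch. This proves (a). The bounds on size, depth and fine edges follow by adding the contributions of the five steps.

*Proof of (b).* If all gains are nonnegative, then $c_k\in[0,1]$ for every $x$. Hence $y_j\le\sum_k2^{-k}\gamma_{jk}$, where the $\gamma_{jk}$ are the gains in Step 4. It follows that

$$\|\Phi(\cdot,w\odot\gamma)\|\le C\Bigl(1+\sum_{j,k}2^{-k}\gamma_{jk}\Bigr)\prod_e(1+\gamma_e),$$

where the product is over the boundedly many edges in Step 5. Independence and Minkowski's inequality give the first bound.

If $\nu=0$, the parameters are bounded by $C2^m$, the size is at most $2^{Cm}$, and the depth is at most $Cm^2$. Let $M_l$ be the maximum of $1$ and the $L^{2q}$ norms of $\sup_x|z_v(x)|$ over the nodes $v$ in layer $l$. Then $M_0=1$. The gain on an edge is independent of the value of its source, so

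$$M_{l+1}\le C2^m(1+S\Gamma)M_l\le2^{C'm}M_l.$$

Iterating over the layers gives the second bound. ∎

### A.5 Proofs of the upper bounds in Theorems 1, 3 and 4

Take the template of Proposition 9, and let $C_1\geq1$ bound its number of fine edges of each rank. Put $\delta_e:=\delta2^{-k}/(4C_1)$ for an edge of rank $k$, and $\delta_e:=\delta/(2S)$ for a coarse edge. Then $\sum_e\delta_e\le\delta$. Replace each edge by a bundle with

$$n_e:=\lceil A\eta_e^{-2}\log(2/\delta_e)\rceil .$$

The resulting network does not depend on $\mu\in\mathcal M_K$. By Lemma 6, the gains are admissible with probability at least $1-\delta$. On that event the error is at most $C\epsilon$.

The size of the network is $S+6\sum_en_e$. Since $\eta_k^{-2}=\lambda^{-2}4^m2^{-k}$, this is at most

$$CA\Bigl(4^m\sum_{k\ge0}2^{-k}\Bigl(k+\log\frac1\delta\Bigr)+S\log\frac S\delta\Bigr)\le CA\Bigl(\epsilon^{-\kappa}\log\frac1\delta+S\log\frac S\delta\Bigr).$$

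In each case below, we finish by replacing $\epsilon$ with a small constant multiple of $\epsilon$.

*Theorem 1.* Take $\nu=\lfloor dm_0/2\rfloor$, so that $S\le C\epsilon^{-d/(2s)}\log(1/\epsilon)$.

*Theorem 3.* Take the same $\nu$, and $A=3p^{-2}$. Here $\kappa=2>d/(2s)$, so the first term in the size bound absorbs the second.

*Theorem 4(i) and (ii).* By the Cauchy–Schwarz inequality, the left-hand side of (2) is at most

$$C\epsilon+\delta^{1/(2q)}\Bigl(1+\mathbb E\bigl[\|\Phi(\cdot,w\odot\gamma)\|^{2q}\bigr]^{1/(2q)}\Bigr).$$

Proposition 9(b) applies with a value of $\Gamma$ that depends only on $K$ and $q$, and not on $\delta$. For (i), take $\nu=\lfloor dm_0/2\rfloor$ and $\delta=\epsilon^{2q}$. For (ii), take $\nu=0$ and $\delta=(\epsilon2^{-C'm^3})^{2q}$. In the latter case $S\le Cm\epsilon^{-d/s}$ and $\log(1/\delta)=O(m^3)$. Since $m\le C\log(1/\epsilon)$, both size bounds follow. ∎

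### A.6 Proof of Proposition 10

*(a)* Take the ReLU network for $\epsilon/2$ and, in the case of Theorem 1, $\delta/2$. Replace $\rho(t)$ by $\sigma(\Lambda t)/\Lambda$, absorbing the factors $\Lambda^{\pm1}$ into the parameters. The two activation functions differ by at most $\Lambda^{-1}\sup|\sigma-\rho|$.

By induction over the layers, the two outputs differ uniformly by at most $\Lambda^{-1}$ times a fixed polynomial in the $|f_e|$. The moments of this polynomial are bounded uniformly over $\mathcal M_K$. It therefore suffices to take $\Lambda$ large.

*(b)* Suppose that $|\sigma(t)|\le C(1+|t|)^k$. Let $V$ be the closed span of the functions $t\mapsto\sigma(\alpha t+\beta)$ in the norm $\sup_t|\varphi(t)|(1+|t|)^{-k-2}$. These functions depend continuously on $\beta$ in this norm. Hence $V$ also contains $t\mapsto\tilde\sigma(\alpha t+\beta)$ whenever $\tilde\sigma$ is the convolution of $\sigma$ with a smooth, compactly supported function.

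Choose $\tilde\sigma$ and $\beta$ such that $\tilde\sigma'(\beta)\ne0$. For $|\alpha|\le1$, Taylor's theorem gives

$$|\tilde\sigma(\alpha t+\beta)-\tilde\sigma(\beta)-\alpha t\tilde\sigma'(\beta)|\le C\alpha^2(1+|t|)^{k+2},$$

with $C$ depending on $\tilde\sigma$ and $\beta$. Dividing by $\alpha$ and letting $\alpha\to0$ shows that the identity belongs to $V$. For every $\eta>0$ there is thus a finite sum $\varphi(t)=\sum_la_l\sigma(\alpha_lt+\beta_l)$ such that $|\mathbb E\varphi(ft)-t|\le\eta$ for all $t\in[0,1]$ and all $\mu\in\mathcal M_K$.

By Leshno et al. (1993), sums $\sum_jc_j\sigma(w_j\cdot x+b_j)$ are dense in $C([0,1]^d)$ for continuous nonpolynomial $\sigma$. Choose one within $\epsilon/3$ of $\zeta$. For small $\eta$ and every $\mu\in\mathcal M_K$, the function

$$F_\mu(x):=\sum_jc_j\,\sigma\Bigl(\sum_iw_{ji}\,\mathbb E\varphi(fx_i)+b_j\Bigr)$$

is then within $2\epsilon/3$ of $\zeta$.

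Make $n$ copies of node $j$, each with output weight $c_j/n$. For all $i$ and $l$, feed each copy by $n$ first-layer nodes $\sigma(\alpha_lx_i+\beta_l)$ of its own, with outgoing weights $w_{ji}a_l/n$.

Under filters, each such group forms an average of $n$ independent copies of the process $Z(t)=g\,\sigma(\alpha_lft+\beta_l)$ on $[0,1]$. Uniformly over $\mathcal M_K$, all moments of $\sup_t|Z(t)|$ are bounded. The expected modulus of continuity $\varpi(h)$ of $Z$ tends to zero as $h\to0$, also uniformly, because $\sigma$ is uniformly continuous on bounded sets and the tails of $f$ are uniformly small. Comparison with a grid of spacing $h$ bounds the expected uniform deviation of the average from its mean by $2\varpi(h)+O(h^{-1}n^{-1/2})$.

As $n\to\infty$, each second-layer node therefore converges to the corresponding $\sigma$-term of $F_\mu$ in probability, uniformly in $x$ and $\mu$. All moments of its supremum are bounded, so the convergence also holds in $L^q$. The output filters are independent of these nodes, and their averages tend to $1$ in $L^q$, uniformly in $\mu$. By Minkowski's inequality, the network is within $\epsilon/3$ of $F_\mu$ in the sense of (2) for large $n$. ∎

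## Appendix B. Proofs of Section 4

We use the following standard facts.

*Test functions.* For small $\epsilon$ there are $P\ge c\epsilon^{-d/s}$ points $x^i\in[0,1]^d$ and functions

$$\zeta_\omega\in\mathcal H^s\quad\text{with}\quad\zeta_\omega(x^i)=12\epsilon\,\omega_i,\qquad\omega\in\{-1,1\}^P. \tag{8}$$

To obtain them, fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$. Take a grid of spacing $h=C\epsilon^{1/s}$ with $C$ large, and set $\zeta_\omega=12\epsilon\sum_i\omega_i\varphi((\cdot-x^i)/h)$.

*Number of graphs.* For $N\ge2$, there are at most $\exp(CN\log N)$ graphs of size at most $N$, since each edge is a pair among at most $N+d$ nodes.

*Rescaling.* Let $a_v>0$, with $a_v=1$ on the inputs. For every realization of the filters, the substitution

$$w_{uv}\mapsto w_{uv}a_u/a_v,\qquad b_v\mapsto b_v/a_v \tag{9}$$

divides the value of each node $v$ by $a_v$.

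*Relative entropy.* For $t\in[\frac12,1]$,

$$\mathrm{KL}\bigl(\mathcal N(t,t^2\tau^2)\,\|\,\mathcal N(1,\tau^2)\bigr)=\frac{(1-t)^2}{2\tau^2}+\frac{t^2-1}2-\log t\le C(1-t)^2. \tag{10}$$

If two laws $\mathbb P,\mathbb Q$ have relative entropy $D$, then every event $E$ satisfies

$$|\mathbb P[E]-\mathbb Q[E]|\le\sqrt{D/2},\qquad\mathbb P[E]+\mathbb Q[E^c]\ge\tfrac12e^{-D}.$$

These are the inequalities of Pinsker and of Bretagnolle and Huber (Tsybakov, 2009, Lemmas 2.5 and 2.6).

### B.1 Proof of Lemma 11

If $|a|_1\le1/(4\mathbb E|f_1|)$, then Markov's inequality gives $|\sum_ia_if_i|<1/2$ with probability at least $1/2$. The claim follows for any $c_0\le1/4$.

Suppose now that $|a|_1>1/(4\mathbb E|f_1|)$. We use the block argument of Montgomery-Smith (1990). Let $f'$ be an independent copy of $f$. The variables $Y_i:=f_i-f_i'$ are symmetric, with variance $v^2>0$ and finite fourth moment.

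For a set $I$ of indices, the sum $Z_I:=\sum_{i\in I}a_iY_i$ satisfies $\mathbb EZ_I^4\le C(\mathbb EZ_I^2)^2$. By symmetry and the Paley–Zygmund inequality,

$$\mathbb P\bigl[Z_I\ge\tfrac v2|a_I|_2\bigr]\ge c_1$$

for some $c_1=c_1(\mu)\in(0,1)$.

Split the indices into $k\le n$ sets with at most $2n/k$ elements each. With probability at least $c_1^k$,

$$\sum_ia_iY_i\ge\frac v2\sum_I|a_I|_2\ge\frac v2\sqrt{\frac k{2n}}\;|a|_1 .$$

Take $k=\lceil C_2n\epsilon^2\rceil$, with $C_2=C_2(\mu)$ so large that the right-hand side exceeds $4\epsilon$. We have $k\le n$ as soon as $C_2\epsilon^2\le1$.

If $\sum_ia_iY_i>4\epsilon$, then one of $\sum_ia_if_i$ and $\sum_ia_if_i'$ differs from $1$ by more than $2\epsilon$. The probability in the lemma is thus at least $\frac12c_1^{1+C_2n\epsilon^2}$. ∎

### B.2 Proof of Theorem 2

We prove each term separately. Their sum is at most twice their maximum.

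*The output.* As in Yao (2026), we compare two values of an affine target. Take $\zeta(x)=x_1$, let $\mathbf e=(1,0,\dots,0)$, and suppose that a network of size $N$ satisfies (1). Then

$$\Psi(\mathbf e,w\odot f)-\Psi(0,w\odot f)=\sum_{u\to o}a_uf_{uo},\qquad a_u:=w_{uo}\bigl(z_u(\mathbf e)-z_u(0)\bigr). \tag{11}$$

This sum is within $2\epsilon$ of $1$ with probability at least $1-\delta$. The vector $(a_u)$ is independent of the output filters. Applying Lemma 11 conditionally on it gives $\delta\ge c_0\exp(-C_0N\epsilon^2)$. For $\delta\le c_0^2$, this implies $N\ge\epsilon^{-2}\log(1/\delta)/(2C_0)$.

*The capacity.* This is the argument of Yarotsky (2017), with a union over graphs as in Yao (2026). Let $N=N_\mu(\epsilon,\delta)$, and fix one successful realization of the filters for each $\zeta_\omega$ in (8). This shows that deterministic networks of size at most $N$ realize all $2^P$ sign patterns on the points $x^i$.

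On a fixed graph of size at most $N$, the signs of ReLU networks form a class of VC dimension at most $V:=CN^2$ (Goldberg and Jerrum, 1995; Bartlett et al., 2019). If $P\ge V$, Sauer's lemma gives

$$2^P\le\exp(CN\log N)\,(eP/V)^V,$$

which bounds $P/V$ by a constant. In either case $P\le CN^2$, so $N\ge c\epsilon^{-d/(2s)}$.

*The input.* Let $\mu=\mathcal N(1,\tau^2)$ and $s<1$. Take $\zeta(x)=(1-x_1)^s\in\mathcal H^s$ and $h:=(3\epsilon)^{1/s}\le\frac12$. Then $\zeta(\mathbf e)=0$ and $\zeta((1-h)\mathbf e)=3\epsilon$.

The output at $t\mathbf e$ is a function, independent of $t$, of the numbers $tf_e$ on the edges that leave the first input and of the remaining filters. Let $\mathbb P_t$ be the joint law of these arguments. For a network of size $N$, (10) gives $\mathrm{KL}(\mathbb P_{1-h}\|\mathbb P_1)\le CNh^2$.

Let $E$ be the event that the output is less than $3\epsilon/2$. By (1) and the Bretagnolle–Huber inequality,

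$$2\delta\ge\mathbb P_{1-h}[E]+\mathbb P_1[E^c]\ge\tfrac12\exp(-CNh^2).$$

For $\delta\le1/16$, this gives $N\ge c\epsilon^{-2/s}\log(1/\delta)$. ∎

### B.3 Proof of the lower bound in Theorem 3

Consider (11) again. Write $f_{uo}=h_uf_u'/(2p)$, where $h_u$ is Bernoulli with mean $2p$, the variable $f_u'$ has law $\mu_{1/2}$, and all these variables are independent. The sum in (11) becomes $\sum_ua_u'f_u'$ with $a_u':=h_ua_u/(2p)$.

For a hidden node $u$, the event $a_u'\ne0$ requires that $h_u=1$ and that some edge into $u$ is retained. Its probability is at most $2p^2$ times the in-degree of $u$. The expected number of such nodes is therefore at most $2p^2N$. Among the input nodes, only the first can have $a_u'\ne0$.

By Markov's inequality, with probability at least $1/2$ at most $1+4p^2N$ of the coefficients $a_u'$ are nonzero. Apply Lemma 11 for $\mu_{1/2}$, conditionally on these coefficients. This gives

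$$\delta\ge\tfrac12c_0\exp\bigl(-C_0(1+4p^2N)\epsilon^2\bigr),$$

where $c_0$ and $C_0$ are now absolute constants. For small $\delta$, it follows that $N\ge cp^{-2}\epsilon^{-2}\log(1/\delta)$. ∎

### B.4 Proof of Lemma 12

Put $T:=2+\tau\sqrt{10N}$. By Chebyshev's inequality, the event

$$\mathcal G:=\{|f_e|\le T\text{ for all edges }e\}$$

has probability at least $0.9$. Take a network that stores $\omega$. We modify it in three steps.

*Step 1: biases.* Apply (9) with $a_v\in(\frac12,1]$ chosen so that each nonzero bias, including that of the output, becomes a signed power of two. The parameters are now bounded by $2M$, and the output has been multiplied by a factor of at least $1$.

*Step 2: small parameters.* Put $H:=2MT(N+1)$ and $\vartheta:=1/(2MNH^N)$. Set to zero all parameters of magnitude less than $\vartheta$, removing the corresponding edges.

Order the non-input nodes topologically. On $\mathcal G$, induction shows that the $k$th node has magnitude at most $H^k$ on the cube, both before and after this step. Its change $\Delta_k$ satisfies $\Delta_k\le\vartheta H^k+H\max_{j<k}\Delta_j$, and hence $\Delta_k\le k\vartheta H^k$. On $\mathcal G$, the output therefore changes by at most $1/(2M)$. It has sign pattern $\omega$ with probability at least $0.7$.

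*Step 3: rounding.* Put $\eta:=c/\sqrt N$. Multiply each remaining weight by a factor in $[1-\eta,1]$, so that its magnitude becomes an integer power of $1-\eta$. By (10), the relative entropy between the new and the old law of the filtered weights is at most $CN\eta^2$.

For small $c$, Pinsker's inequality shows that probabilities change by at most $0.1$. The sign pattern is now $\omega$ with probability at least $0.6$.

Since $0.6>1/2$, the final network determines $\omega$. It has at most $N$ parameters. Each belongs to a fixed set with at most

$$C\sqrt N\log(2M/\vartheta)\le CN^{3/2}\log(NM)$$

elements. Multiplying by the number of graphs gives at most $\exp(CN\log(N\log M))$ possible final networks. ∎

### B.5 Proof of Lemma 13

Let $T$ and $\mathcal G$ be as in Appendix B.4. For $t\ge0$, put $A_v(t):=1$ on the inputs, and on the hidden nodes put

$$A_v(t):=\rho\Bigl(b_v+t\sum_{u\to v}|w_{uv}|A_u(t)\Bigr).$$

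These functions are nondecreasing. On $\mathcal G$, induction gives $0\le z_v(x)\le A_v(T)$ for all $x\in[0,1]^d$. Deleting the hidden nodes with $A_v(T)=0$ therefore does not change the output on $\mathcal G$.

*Hidden nodes.* For input and hidden nodes put $a_v:=A_v(2T)$. For every non-input node put $\Sigma_v:=\sum_{u\to v}|w_{uv}|a_u$, where the sum is taken in the original network.

A remaining hidden node satisfies $b_v+T\Sigma_v\ge A_v(T)>0$. Hence

$$a_v=b_v+2T\Sigma_v>T\Sigma_v,\qquad b_v\le a_v,\qquad-b_v<T\Sigma_v<a_v .$$

Apply (9) to the remaining network, with these $a_v$ and with $a_o=1$. The biases and incoming weights of all hidden nodes are then bounded by $1$. The parameters of the output node are bounded by $|b_o|+\Sigma_o$.

*The output node.* Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma b_o=|b_o|$. In the original network, consider the event $\mathcal E$ that

- $f_e\operatorname{sign}(w_e)\ge2T$ on every edge into a hidden node, and
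- $\varsigma f_e\operatorname{sign}(w_e)\ge2T$ on every edge into the output.

Each of these independent conditions has probability at least $e^{-CT^2}$. Thus $\mathbb P[\mathcal E]\ge e^{-CN^2}$.

On $\mathcal E$, induction gives $z_v(\mathbf 1)\ge a_v$ for all input and hidden nodes. Consequently $\varsigma\Psi(\mathbf 1,w\odot f)\ge|b_o|+2T\Sigma_o$. The moment assumption now yields

$$|b_o|+\Sigma_o\le2/\mathbb P[\mathcal E]\le e^{CN^2}.\qquad∎$$

### B.6 Proof of Theorem 4(iii)

Markov's inequality gives $N^q_\mu(\epsilon)\ge N_\mu(\epsilon/\delta,\delta)$. Theorem 2 with a small fixed $\delta$ therefore gives $N^q_\mu(\epsilon)\ge c\epsilon^{-\kappa}$.

For the second term, put $N:=N^q_\mu(\epsilon)$, which is at least $3$ for small $\epsilon$. We may assume that $N\le\epsilon^{-d/s}$. For each $\zeta_\omega$ in (8), take a network of size at most $N$ that satisfies (2). Then $\mathbb E|\Psi(\mathbf 1,w\odot f)|\le2$.

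By Markov's inequality, the uniform error is at most $10\epsilon$ with probability at least $0.9$. On that event, $\omega_i\Psi(x^i,w\odot f)\ge2\epsilon$ for all $i$. The network from Lemma 13 satisfies these inequalities with probability at least $0.8$.

Every $\omega$ is thus stored in the sense of Lemma 12, with $M:=\max\{e^{CN^2},1/\epsilon\}$. It follows that

$$c\,\epsilon^{-d/s}\le P\le CN\log(N\log M)\le CN\log(1/\epsilon),$$

which completes the proof. ∎
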